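# How many bits restore strong duality in a zero-sum game with joint chance constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information about a random payoff matrix is needed to close the duality gap of a two-person zero-sum game with joint chance constraints. Each player prepares $K$ mixed strategies, and a signal of $\log_2K$ bits selects the one to be played. Weak duality holds whenever the two confidence levels add up to more than one. For $n\times m$ games with independent entries and $r=\min(n,m)\ge2$, we prove that the opposite inequality holds whenever the levels add up to at most $1-\varepsilon$, provided $K\ge C_{n,m}\,\varepsilon^{-(r-1)}$. The marginal distributions are arbitrary, and no payoff is given up. The exponent $r-1$ is optimal, and one dependent pair of entries can make every finite $K$ insufficient. For independent normal entries and $\varepsilon\le1/20$, the worst-case number of bits is $\Theta(r\log(nm/\varepsilon))$.

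*Keywords:* Stochastic programming; Zero-sum game; Joint chance constraints; Duality; Finite adaptability

## 1. Introduction

Consider a zero-sum game whose payoff matrix $A=(a_{ij})_{n\times m}$ is random, with $n,m\ge2$. Player I chooses a row and maximizes, and Player II chooses a column and minimizes. We write $A_j$ for the $j$th column, $e_k$ for the all-ones vector of $\mathbb R^k$, $\Delta_k$ for the set of mixed strategies in $\mathbb R^k$, and $v(A)$ for the value of the realized game. Throughout,
$$r=\min(n,m),\qquad N=\binom{n+m}{n}.$$

In the model of Cheng, Leung and Lisser (2016), each player fixes one strategy before $A$ is drawn. The strategy must secure a payoff against all replies at once, with a prescribed probability. The two optimal payoffs satisfy weak duality, but they generally differ. If the players saw $A$, von Neumann's theorem would remove the difference. The gap therefore comes from missing information, and one may ask how much is missing.

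To make this precise, suppose that a player receives a signal which is a function of $A$, of his own design, with $K$ possible values. Equivalently, he prepares $K$ strategies and is told which one to use. For confidence levels $\alpha,\beta\in(0,1)$, this gives the following problems.

For Player I,
$$\begin{aligned}P_K^*(\alpha):=\max\ & d\\ \text{s.t. }& \Pr\{A^Tx^k\ge de_m\text{ for some }k\}\ge\alpha,\\ & x^1,\dots,x^K\in\Delta_n.\end{aligned}\tag{1}$$

For Player II,
$$\begin{aligned}D_K^*(\beta):=\min\ & t\\ \text{s.t. }& \Pr\{Ay^k\le te_n\text{ for some }k\}\ge\beta,\\ & y^1,\dots,y^K\in\Delta_m.\end{aligned}\tag{2}$$

The original model is the case $K=1$. We say that $K$ gives *$\varepsilon$-strong duality* for $A$, where $0<\varepsilon<1$, if
$$D_K^*(\beta)\le P_K^*(\alpha)\qquad\text{whenever }\alpha+\beta\le1-\varepsilon.\tag{3}$$
Weak duality gives the opposite inequality when $\alpha+\beta>1$. Thus (3) says that the two payoffs cross within $\varepsilon$ of complementary confidence levels.

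Let $\kappa(n,m,\varepsilon)$ be the least $K$ for which (3) holds for every $n\times m$ matrix with independent entries. Define $\kappa_{\mathcal N}(n,m,\varepsilon)$ in the same way for independent normal entries, with zero variances allowed. Our aim is to estimate these two numbers.

Section 2 discusses earlier work and states the results. Section 3 treats weak duality. Section 4 proves the distribution-free bound, and Section 5 gives the order of the number of bits in the normal case. Section 6 solves an example, and Section 7 concludes.

## 2. Literature review

Chance-constrained matrix games go back to Charnes, Kirby and Raike (1968), Cassidy, Field and Kirby (1972) and Blau (1974). Song (1992) handled joint constraints through quantiles of the individual entries. Cheng et al. (2016) proved $P_1^*(\alpha)\le D_1^*(\beta)$ for $\alpha,\beta>1/2$ and obtained equality under further assumptions. They also gave approximation methods for independent normal entries.

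Preparing several decisions and selecting one later is known as finite adaptability, or $K$-adaptability. It was introduced in robust optimization by Bertsimas and Caramanis (2010), and a stochastic version is studied by Malaguti, Monaci and Pruente (2022). Uncertain constraints are the difficult case. Kedad-Sidhoum, Medvedev and Meunier (2023) show that the finitely adaptable optimum need not converge to the fully adaptable one. Kurtz (2024) bounds the number of decisions needed in robust problems with integer recourse. For matrix games with bounded payoffs, short lists of approximately optimal strategies follow from the sampling argument of Althöfer (1994), and Ben Daniel (2026) bounds the size of such universal lists. Those lists lose an amount of payoff proportional to the range of the entries. In (3), only probability may be lost.

The closest distribution-free results that we know are geometric. Given $D+1$ finite families of hyperplanes in general position in $\mathbb R^D$, Bárány and Pach (2014) find a point lying in a constant fraction of the simplices bounded by one hyperplane from each family. For (3), almost all of the feasible polytopes must be met. The semialgebraic regularity lemma of Fox, Pach and Suk (2016), in the optimal form of Tidor and Yu (2024), can be applied to independent, discretely distributed columns. It yields $O_{n,m}(\varepsilon^{-nm})$ cells that decide the event $\{v(A)\ge d\}$ up to probability $\varepsilon$. Naming a cell takes about $nm\log_2(1/\varepsilon)$ bits.

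We show that the coefficient $nm$ can be replaced by $r-1$, and by nothing smaller. For $\varepsilon\le1/9$,
$$\Big(\frac{\sqrt r}{10\varepsilon}\Big)^{r-1}<\kappa_{\mathcal N}(n,m,\varepsilon)\le\kappa(n,m,\varepsilon)\le N^r\Big(\frac{2r}{\varepsilon}\Big)^{r-1}.\tag{4}$$
The strategies behind the upper bound are built from $O_{n,m}(1/\varepsilon)$ sampled matrices, without other knowledge of the distribution. For normal entries and $\varepsilon\le1/20$, we also prove that $\log\kappa_{\mathcal N}=\Theta(r\log(nm/\varepsilon))$, with absolute constants.

Our proof borrows three ideas. Exchanging a realization with a sample is the basis of the scenario approach (Calafiore and Campi, 2005; Schildbach, Fagiano and Morari, 2013). Counting by a triangularity argument in a tensor space follows Frankl (1982) and Alon (1985). Bounds on the local optima of a hyperplane arrangement appear in Clarkson (1993). The step that we believe to be new is Lemma 4.1.2. It bounds the number of linear programs in a product family whose feasible set contains no basic solution formed from other constraints.

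## 3. Stochastic dual problem with signals

Let $p_K(d)$ be the largest value of the probability in (1) for a given $d$. Define $q_K(t)$ in the same way from (2).

The set of triples (matrix, list of $K$ strategies, target) for which some listed strategy secures the target is closed. By compactness and Fatou's lemma, both maxima are attained. For the same reason, they are upper semicontinuous under convergence of the target and almost sure convergence of the matrix. Hence the optima in (1) and (2) exist, and
$$P_K^*(\alpha)\ge d\iff p_K(d)\ge\alpha,\qquad D_K^*(\beta)\le t\iff q_K(t)\ge\beta.$$
Moreover,
$$p_K(d)\le\Pr\{v(A)\ge d\},\qquad q_K(t)\le\Pr\{v(A)\le t\}.\tag{5}$$

Replacing $A$ by $-A^T$ exchanges the players, so $\kappa$ and $\kappa_{\mathcal N}$ are symmetric in $n$ and $m$. Property (3) is preserved when $K$ increases.

**Theorem 3.0.1 (Weak duality).** *For every random matrix and every $K$, if $\alpha+\beta>1$, then $P_K^*(\alpha)\le D_K^*(\beta)$.*

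**Proof.** By (5), the events $\{v(A)\ge P_K^*(\alpha)\}$ and $\{v(A)\le D_K^*(\beta)\}$ have probabilities at least $\alpha$ and $\beta$. They therefore intersect. □

The next lemma reduces (3) to a comparison with a player who sees the whole matrix.

**Lemma 3.0.2.**

*(i) Property (3) holds if, for every $d$,*
$$p_K(d)\ge\Pr\{v(A)\ge d\}-\varepsilon/2\quad\text{and}\quad q_K(d)\ge\Pr\{v(A)\le d\}-\varepsilon/2.$$

*(ii) Property (3) fails if $p_K(d)<\Pr\{v(A)>d\}-\varepsilon$ for some $d$.*

**Proof.** In case (i), $p_K(d)+q_K(d)\ge1-\varepsilon$ for all $d$. Suppose that $P_K^*(\alpha)<D_K^*(\beta)$, and take $d$ strictly between them. Then $p_K(d)<\alpha$ and $q_K(d)<\beta$, so $\alpha+\beta>1-\varepsilon$.

In case (ii), (5) gives $p_K(d)+q_K(d)<1-\varepsilon$. Choose $\alpha>p_K(d)$ and $\beta>q_K(d)$ with $\alpha+\beta\le1-\varepsilon$. Then $P_K^*(\alpha)<d<D_K^*(\beta)$. □

Without independence, no finite signal need suffice.

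**Example 3.0.3.** Let $Z$ be uniform on $[1,2]$, and let
$$A=\begin{pmatrix}Z&-Z\\-1&1\end{pmatrix}.$$
The value is always $0$, and $y=(1/2,1/2)^T$ is always optimal. Hence $D_K^*(\beta)=0$. A strategy $x$ secures $0$ only if $Zx_1=x_2$, which has probability zero. Thus $P_K^*(\alpha)<D_K^*(\beta)$ for all $K$, $\alpha$ and $\beta$.

## 4. Strong duality under independence

In this section, the target $d$ is fixed.

### 4.1. Bases and a counting lemma

A *type* is a pair $(S,J)$ with $S\subseteq\{1,\dots,n\}$, $J\subseteq\{1,\dots,m-1\}$ and $|S|=|J|+1$. Thus $|J|\le r-1$, and the number of types is
$$\sum_k\binom n{k+1}\binom{m-1}k=\binom{n+m-1}{n-1}\le N.$$

For a deterministic matrix $B$, a type determines the linear system
$$x_i=0\ \ (i\notin S),\qquad e_n^Tx=1,\qquad B_j^Tx=d\ \ (j\in J).\tag{6}$$
The last column of $B$ will serve as an objective. Write $x\prec x'$ if $(B_m^Tx,x_1,\dots,x_n)$ is lexicographically smaller than the corresponding vector for $x'$. This total order on $\mathbb R^n$ is invariant under translations.

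We call $(S,J)$ a *basis* of $B$ if the following two conditions hold.

- **(a)** System (6) has a unique solution $x$, and this solution satisfies $x\in\Delta_n$ and $B^Tx\ge de_m$.
- **(b)** Every nonzero $h$ with $h_i=0$ for $i\notin S$, $e_n^Th=0$, and $B_j^Th\ge0$ for $j\in J$ satisfies $h\prec0$.

**Lemma 4.1.1.** *If $v(B)\ge d$, then $B$ has a basis. In particular, some strategy with at most $r$ nonzero coordinates secures $d$.*

**Proof.** Let $x^*$ be the $\prec$-largest point of the nonempty polytope
$$Q=\{x\in\Delta_n:\ B_j^Tx\ge d\text{ for }j<m\}.$$
It is a vertex of $Q$, and $B_m^Tx^*\ge d$ because $v(B)\ge d$. For all small $\eta>0$, it maximizes $c_\eta^Tx$ over $Q$, where $c_\eta=B_m+(\eta,\eta^2,\dots,\eta^n)^T$.

By linear programming duality, $-c_\eta$ is, modulo $e_n$, a nonnegative combination of the inward normals of the inequalities active at $x^*$. By Carathéodory's theorem, the normals used can be taken linearly independent modulo $e_n$. Since $x^*$ is a vertex, they can be completed to $n-1$ such active normals. These correspond to the constraints $x_i\ge0$ $(i\notin S)$ and $B_j^Tx\ge d$ $(j\in J)$ for some type $(S,J)$. This type satisfies (a).

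There are finitely many types, so one of them occurs along a sequence $\eta\to0$. For $h$ as in (b), we have $c_\eta^Th\le0$ along this sequence. The lowest nonzero coefficient of the polynomial $\eta\mapsto c_\eta^Th$ is therefore negative, which means that $h\prec0$. □

Now fix a type $(S,J)$ with $|J|=k$, and an integer $M\ge1$. Take one vector $B_j\in\mathbb R^n$ for each $j\notin J$. Take $M+1$ vectors $B_j^0,\dots,B_j^M$ for each $j\in J$; they need not be distinct.

For $u\in\Omega=\{0,\dots,M\}^J$, let $B[u]$ be the matrix with columns $B_j^{u_j}$ for $j\in J$ and $B_j$ for $j\notin J$. Let $x[u]$ be the solution of (6) for $B[u]$, when this solution exists and is unique. We say that $w\in\Omega$ *serves* $u$ if

- $w_j\ne u_j$ for every $j\in J$, and
- $x[w]$ is defined, $x[w]\in\Delta_n$, and $B[u]^Tx[w]\ge de_m$.

Call $u$ *exceptional* if $(S,J)$ is a basis of $B[u]$ and no $w$ serves $u$.

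**Lemma 4.1.2.** *At most $(M+1)^k-M^k$ elements of $\Omega$ are exceptional.*

**Proof.** If $k=0$, the only element of $\Omega$ serves itself whenever (a) holds. So let $k\ge1$.

Consider the functions $z:\Omega\to\mathbb R$ whose sum along every axis-parallel line is zero. They form the $k$th tensor power of a hyperplane of $\mathbb R^{M+1}$, which has dimension $M^k$. If the lemma is false, a dimension count gives a nonzero such $z$ that is supported on exceptional elements.

Since $m\notin J$, all the matrices $B[u]$ define the same order $\prec$. Choose $w$ in the support of $z$ so that $x[w]$ is $\prec$-smallest. For $j\in J$, put
$$f_j(l)=\begin{cases}1&\text{if }l\ne w_j\text{ and }(B_j^l)^Tx[w]\ge d,\\0&\text{otherwise.}\end{cases}$$

By (a), $x[w]$ lies in $\Delta_n$ and satisfies the constraints of all columns outside $J$. Hence $\prod_jf_j(u_j)=1$ implies that $w$ serves $u$. As $z$ is supported on exceptional elements,
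$$\sum_uz(u)\prod_{j\in J}f_j(u_j)=0.\tag{7}$$

Now expand $\prod_j(1-f_j(u_j))$. Apart from $(-1)^k\prod_jf_j(u_j)$, every term is independent of at least one coordinate of $u$, and is therefore orthogonal to $z$. Together with (7), this gives
$$\sum_uz(u)\prod_{j\in J}\big(1-f_j(u_j)\big)=0.\tag{8}$$
The element $u=w$ contributes $z(w)\ne0$ to (8). So the support of $z$ contains some $u\ne w$ with $f_j(u_j)=0$ for all $j\in J$.

For this $u$, the number $(B_j^{u_j})^Tx[w]$ equals $d$ when $u_j=w_j$, and is smaller than $d$ when $u_j\ne w_j$. Put $h=x[u]-x[w]$. Then $(B_j^{u_j})^Th\ge0$ for all $j\in J$, with at least one strict inequality, so $h\neq0$. Also, $h$ vanishes outside $S$ and $e_n^Th=0$. Condition (b) for $B[u]$ gives $x[u]\prec x[w]$, which contradicts the choice of $w$. □

### 4.2. A list built from samples

Draw copies $A^1,\dots,A^M$ of $A$, independent of each other and of $A$. For every type $(S,J)$ and every $w\in\{1,\dots,M\}^J$, solve (6) with $B_j=A_j^{w_j}$ for $j\in J$. Keep the solution if it is unique and lies in $\Delta_n$. Let $X_M$ be the resulting list of strategies.

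**Theorem 4.2.1.** *Suppose that the columns of $A$ are independent, with arbitrary distributions. Then $|X_M|\le NM^{r-1}$, and*
$$\Pr\{v(A)\ge d,\text{ but no }x\in X_M\text{ satisfies }A^Tx\ge de_m\}\le\frac{N(r-1)}{M+1}.\tag{9}$$
*Consequently, if $0<\varepsilon<1$ and $K\ge N^r(r/\varepsilon)^{r-1}$, then*
$$p_K(d)\ge\Pr\{v(A)\ge d\}-\varepsilon.$$

**Proof.** Each type contributes at most $M^{r-1}$ strategies, which proves the bound on $|X_M|$.

Put $A^0=A$ and fix a type $(S,J)$ with $|J|=k$. Apply Lemma 4.1.2 to
$$B_j^l=A_j^l\quad(j\in J),\qquad B_j=A_j^0\quad(j\notin J).$$
Whether an element is exceptional is a semialgebraic condition on these vectors, and hence a measurable one.

The vectors $A_j^l$ are mutually independent, and their distribution depends only on $j$. Their joint distribution is thus unchanged when the superscripts are permuted separately for each $j\in J$. It follows that all elements of $\Omega$ are exceptional with the same probability. By Lemma 4.1.2,
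$$\Pr\{(0,\dots,0)\text{ is exceptional}\}\le1-\Big(\frac M{M+1}\Big)^k\le\frac{r-1}{M+1}.$$

On the event in (9), $A$ has a basis by Lemma 4.1.1. For the type of this basis, $(0,\dots,0)$ is exceptional, since any $w$ serving it would give a member of $X_M$ that secures $d$. Summing over the types proves (9).

Finally, take $M=\lfloor N(r-1)/\varepsilon\rfloor$. The right side of (9) is then at most $\varepsilon$, and $|X_M|\le N^r(r/\varepsilon)^{r-1}$. By Fubini's theorem, some realization of $X_M$ fails with probability at most $\varepsilon$. □

**Theorem 4.2.2 ($\varepsilon$-strong duality).** *Suppose that the entries of $A$ are independent, and let $K\ge N^r(2r/\varepsilon)^{r-1}$. Then (3) holds. In particular, if $0<\alpha<1-\varepsilon$ and $1-\alpha<\beta<1$, then*
$$D_K^*(1-\alpha-\varepsilon)\le P_K^*(\alpha)\le D_K^*(\beta).$$

**Proof.** Both $A$ and $-A^T$ have independent columns. Apply Theorem 4.2.1 to each of them with $\varepsilon/2$, and then use Lemma 3.0.2(i). The second inequality in the display is Theorem 3.0.1. □

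## 5. Independent normally distributed payoffs

In this section, $a_{ij}=\mu_{ij}+\sigma_{ij}g_{ij}$, where $\sigma_{ij}\ge0$ and the $g_{ij}$ are independent standard normal variables. We write $\Phi$ for their distribution function.

### 5.1. Upper bound

For normal entries, a different construction improves the dependence on the size of the game.

**Theorem 5.1.1.** *Let $L=nm$ and $0<\varepsilon<1$. If $K\ge(600L^5/\varepsilon)^{r-1}$, then $p_K(d)\ge\Pr\{v(A)\ge d\}-\varepsilon$ for every $d$. Consequently,*
$$\kappa_{\mathcal N}(n,m,\varepsilon)\le(1200L^5/\varepsilon)^{r-1}.$$

**Proof.** Subtracting $d$ from all entries, we may assume that $d=0$. Put $\nu=\lceil80L^2/\varepsilon\rceil$ and $\gamma=2r/\nu$.

*Step 1: the list.* Let $\mu_j$ be the mean of column $j$. For $x\in\Delta_n$, define
$$s_j(x)=|\mu_j^Tx|+\sum_i\sigma_{ij}x_i.$$
When $s_j(x)>0$, define also
$$\psi^j(x)=\big(\mu_j^Tx,\ \sigma_{1j}x_1,\ \dots,\ \sigma_{nj}x_n\big)/s_j(x),$$
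with coordinates indexed by $0,\dots,n$.

For each set $S$ of $r$ rows, consider the following linear forms on the face of $\Delta_n$ supported by $S$:
$$\mu_j^Tx\qquad\text{and}\qquad\sigma_{ij}x_i-\frac l\nu\Big(\pm\mu_j^Tx+\sum_{i'}\sigma_{i'j}x_{i'}\Big).$$
Here $1\le j\le m$, $i\in S$ and $0\le l<\nu$, so there are at most $H=m(1+2r\nu)$ forms. By the standard bound for hyperplane arrangements, they realize at most
$$\sum_{k\le r-1}2^k\binom Hk\le(2H+1)^{r-1}\le(7L\nu)^{r-1}$$
sign vectors in $\{-,0,+\}^H$ on this $(r-1)$-dimensional face.

List one strategy for each $S$ and each realized sign vector. Since $\binom nr\le L^{2(r-1)}$ and $\nu\le81L^2/\varepsilon$, the list has at most $(600L^5/\varepsilon)^{r-1}$ members.

Suppose that $x$ and $x'$ lie in the same face and have the same sign vector. Then $s_j(x)$ and $s_j(x')$ are both zero or both positive. In the second case, the coordinates $i\in S$ of $\psi^j(x)$ and $\psi^j(x')$ differ by at most $1/\nu$. The zeroth coordinates have the same sign, and both vectors have $\ell_1$-norm one. Therefore
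$$\|\psi^j(x)-\psi^j(x')\|_1\le2r/\nu=\gamma.\tag{10}$$

*Step 2: a margin is sufficient.* Let $R=1+\max_{i,j}|g_{ij}|$, and let $A(\tau)$ have entries $a_{ij}-\tau\sigma_{ij}$. We claim that the list contains a strategy securing $0$ whenever
$$\gamma R\le1/2\qquad\text{and}\qquad v\big(A(2\gamma R^2)\big)\ge0.\tag{11}$$

By Lemma 4.1.1, some $x$ supported by a set of $r$ rows satisfies $A(2\gamma R^2)^Tx\ge0$. Let $x'$ be its listed representative, and fix a column $j$. If $s_j(x)=0$, then $A_j^Tx'=0$. Otherwise, put
$$\psi=\psi^j(x),\qquad\omega=\sum_{i\ge1}\psi_i=1-|\psi_0|,\qquad\Lambda=\frac{A_j^Tx}{s_j(x)}=\psi_0+\sum_{i\ge1}\psi_ig_{ij}.$$
The choice of $x$ gives $\Lambda\ge2\gamma R^2\omega\ge0$. Hence also
$$\Lambda=|\Lambda|\ge|\psi_0|-\omega(R-1)=1-\omega R.$$
If $\omega R\ge1/2$, the first bound gives $\Lambda\ge\gamma R$. If $\omega R<1/2$, the second gives $\Lambda\ge1/2\ge\gamma R$. By (10), replacing $x$ by $x'$ changes $\Lambda$ by at most $\gamma R$. So $A_j^Tx'\ge0$, which proves the claim.

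*Step 3: the margin is usually available.* Write $g_{ij}=\xi+g'_{ij}$, where $\xi$ is the average of all the $g_{ij}$. Then $\xi$ is normal with variance $1/L$ and is independent of $g'$. Put
$$W=1+\max_{i,j}|g'_{ij}|,\qquad V=W+|\xi|\ge R.$$
We have $\mathbb EW^2\le2+2(L-1)=2L$. Since $L\ge4$, this gives $\mathbb EV\le\sqrt{2L}+1\le L^{3/2}$. By Markov's inequality,
$$\Pr\{\gamma V>1/4\}\le4\gamma L^{3/2}.\tag{12}$$

Condition on $g'$. The value $v(A)$ is continuous and nondecreasing in $\xi$, so $\{v(A)\ge0\}=\{\xi\ge\theta\}$ for some $\theta\in[-\infty,\infty]$. Passing from $A$ to $A(\tau)$ replaces $\xi$ by $\xi-\tau$.

Let $E$ be the event that $v(A)\ge0$, $\gamma V\le1/4$, and (11) fails. On $E$, the number $\theta$ is finite and
$$0\le\xi-\theta<2\gamma V^2\le V/2.$$
With $V_0=W+|\theta|$, it follows that $V/2\le V_0\le3V/2$. Thus $E$ confines $\xi$ to the interval $[\theta,\theta+8\gamma V_0^2]$.

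The density $\varphi$ of $\xi$ satisfies $\varphi(\xi)\le0.4\sqrt L$ and $\xi^2\varphi(\xi)\le0.3/\sqrt L$. Therefore
$$V^2\varphi(\xi)\le2W^2\varphi(\xi)+2\xi^2\varphi(\xi)\le W^2\sqrt L.$$
On $E$ we get $\varphi(\xi)\le\frac94W^2\sqrt L/V_0^2$. Multiplying by the length of the interval gives $\Pr\{E\mid g'\}\le18\gamma W^2\sqrt L$, and so $\Pr\{E\}\le36\gamma L^{3/2}$.

Add (12) and use $r\le\sqrt L$. The probability that $v(A)\ge0$ while the list fails is at most
$$40\gamma L^{3/2}\le80L^2/\nu\le\varepsilon.$$
The bound on $\kappa_{\mathcal N}$ follows by applying this to $A$ and $-A^T$ with $\varepsilon/2$ and using Lemma 3.0.2(i). □

### 5.2. Lower bounds

**Theorem 5.2.1.** *Let $0<\varepsilon\le1/9$ and $b=\lfloor\max(n,m)/r\rfloor$.*

*(i) We have $\kappa_{\mathcal N}(n,m,\varepsilon)>\big(\sqrt r/(10\varepsilon)\big)^{r-1}$.*

*(ii) If $b\ge2\ln(2r)$, then $\kappa_{\mathcal N}(n,m,\varepsilon)>\frac14\big(b/\ln(2r)\big)^r$.*

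*Both bounds remain valid if all variances are required to be positive.*

**Proof.** By symmetry, we may assume that $n\ge m=r$.

(i) Let $a_{jj}=\lambda+g_j$ for $j\le r$, where $\lambda>0$ and the $g_j$ are independent standard normal variables. Let all other entries be zero, and take $d=\lambda/r$.

A strategy $x$ secures $d$ exactly when $x_j>0$ and $g_j\ge c_j:=d/x_j-\lambda$ for all $j\le r$. Since $\sum_{j\le r}1/x_j\ge r^2$, we have $\sum_jc_j\ge0$. So each strategy succeeds on an orthant contained in the halfspace $\{\sum_jg_j\ge0\}$, or else never succeeds.

Put $s=9\varepsilon\le1$. The slab $\{0\le\sum_jg_j\le s\sqrt r\}$ has probability $\Phi(s)-1/2\ge s/3=3\varepsilon$. Each of the orthants meets the slab in a simplex of volume at most $(s\sqrt r)^r/r!$. By Stirling's inequality and $r\ge2$, the probability of this simplex is at most
$$\frac{(s\sqrt r)^r}{(2\pi)^{r/2}\,r!}\le\frac{\mathrm es}{2\pi r}\Big(\frac{\mathrm es}{\sqrt{2\pi r}}\Big)^{r-1}\le1.95\,\varepsilon\Big(\frac{10\varepsilon}{\sqrt r}\Big)^{r-1}.$$
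If $K\le(\sqrt r/(10\varepsilon))^{r-1}$, it follows that $p_K(d)\le1/2-1.05\,\varepsilon$ for every $\lambda$.

When all diagonal entries are positive, $v(A)=\big(\sum_j(\lambda+g_j)^{-1}\big)^{-1}$. Hence $v(A)-d\to r^{-2}\sum_jg_j$ almost surely as $\lambda\to\infty$, and $\Pr\{v(A)>d\}\to1/2$. Lemma 3.0.2(ii) applies for large $\lambda$.

(ii) Put $\rho=\ln(2r)/b\le1/2$, and choose $\mu\ge0$ with $\Phi(-\mu)=\rho$. Assign disjoint sets of $b$ rows to the $r$ columns. In each column, the entries in the assigned rows are independent $\mathcal N(-\mu,1)$ variables, and the other entries are zero.

The value is positive if every column has a positive entry. This has probability at least $1-r(1-\rho)^b\ge1/2$. Hence $\Pr\{v(A)>d\}\ge0.4$ for some $d>0$.

Fix $x\in\Delta_n$, and let $x^{(j)}$ be its restriction to the rows assigned to column $j$. The variable $A_j^Tx$ has mean $-\mu\|x^{(j)}\|_1$ and standard deviation $\|x^{(j)}\|_2\le\|x^{(j)}\|_1$. Thus $\Pr\{A_j^Tx\ge d\}\le\rho$, and $p_K(d)\le K\rho^r$. If $K\le\rho^{-r}/4$, then
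$$\Pr\{v(A)>d\}-p_K(d)\ge0.15>\varepsilon,$$
and Lemma 3.0.2(ii) applies again.

For the last assertion, add independent $\mathcal N(0,\eta^2)$ noise to every entry. As $\eta\to0$, $p_K(d)$ is upper semicontinuous and $\Pr\{v(A)>d\}$ is lower semicontinuous. The strict inequality in Lemma 3.0.2(ii) therefore persists for small $\eta$. □

Theorems 4.2.2 and 5.2.1(i) prove (4). In the normal case, the bounds have the same logarithmic order in all three parameters.

**Corollary 5.2.2.** *There are absolute constants $c,C>0$ such that, for all $n,m\ge2$ and $0<\varepsilon\le1/20$,*
$$c\,r\log\frac{nm}\varepsilon\le\log\kappa_{\mathcal N}(n,m,\varepsilon)\le C\,r\log\frac{nm}\varepsilon.$$

**Proof.** The upper bound follows from Theorem 5.1.1. For the lower bound, let $n\ge m=r$. Theorem 5.2.1(i) shows that $\log\kappa_{\mathcal N}$ is at least a constant times $r\log(r/\varepsilon)$. This suffices if $n\le r^8$.

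If $n>r^8$, then $b/\ln(2r)\ge n/(2r^2)\ge2\sqrt n$. Theorem 5.2.1(ii) then gives $\kappa_{\mathcal N}>n^{r/2}$. Averaging the two lower bounds on $\log\kappa_{\mathcal N}$ completes the proof. □

## 6. An illustrative example

Let $A=\operatorname{diag}(1/U_1,1/U_2)$, where $U_1$ and $U_2$ are independent and uniform on $(0,1)$. Then $v(A)=1/(U_1+U_2)$, whose median is $1$.

The strategy $(\theta,1-\theta)$ secures $1$ for Player I on the rectangle $\{U_1\le\theta,\ U_2\le1-\theta\}$. Take a list with parameters $\theta_1\le\dots\le\theta_K$, and put $\theta_0=0$ and $\theta_{K+1}=1$. The part of the triangle $\{U_1+U_2\le1\}$ left uncovered has area
$$\frac12\sum_{k=0}^K(\theta_{k+1}-\theta_k)^2\ge\frac1{2(K+1)},$$
with equality for equal spacing. The same computation applies to Player II in the opposite triangle. Hence
$$p_K(1)=q_K(1)=\frac K{2(K+1)}.$$

By the argument of Lemma 3.0.2(ii), property (3) fails in this game unless $K\ge1/\varepsilon-1$. For instance, bringing the two confidence levels within $0.01$ of being complementary requires at least 99 strategies, that is, a seven-bit signal. The order $1/\varepsilon$ agrees with Theorem 4.2.2 for $r=2$.

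## 7. Conclusions

For games with independent payoffs, a finite signal restores strong duality up to an error $\varepsilon$ in the confidence levels, whatever the marginal distributions. For a fixed size of the game and $\varepsilon\le1/9$, the worst-case number of bits is
$$(\min(n,m)-1)\log_2(1/\varepsilon)+O_{n,m}(1).$$
The one-player result, Theorem 4.2.1, needs only independent columns. Example 3.0.3 shows that this assumption cannot simply be dropped.

For large $n\times n$ games with independent normal entries, Theorems 5.1.1 and 5.2.1 show that the additive term is of order $n\log n$. For arbitrary independent entries, our bounds place it between the orders $n\log n$ and $n^2$. We have not determined its order in that generality.
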